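\documentclass[11pt, a4paper]{article}
\usepackage{amsthm, amssymb, amsmath}
\usepackage[top=2.4cm, bottom=2.4cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Inf}{Inf}

\begin{document}

\title{Approximating the Spectra of Submodular Hypergraphs:\\ Higher Eigenvalues, Algorithms and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

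\begin{abstract}
We determine how the approximability of the variational eigenvalues $\lambda_k^{(p)}$ of a submodular hypergraph depends on the largest hyperedge size $\zeta$. For every $1\le p\le2$ and every fixed $k\ge2$, the best ratio achievable in polynomial time from value oracles is $\zeta^{p/2}$, up to polylogarithmic factors in the number of vertices. This answers a question of Li and Milenkovic. We also prove their conjecture that the ratio $O(\zeta)$ is optimal for SDP methods when $p=2$. The lower bound $\Omega(\zeta)$ holds unconditionally for every semidefinite relaxation that treats the hyperedges separately, and it holds for all polynomial-time algorithms under the Small-Set Expansion Hypothesis.
\end{abstract}

\section{Introduction}
Spectral graph clustering rests on two facts: the low eigenvalues of the Laplacian describe the clusters, and these eigenvalues are easy to compute. For hypergraphs the natural Laplacians are nonlinear, and the second fact fails~\cite{CLTZ}.

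Li and Milenkovic~\cite{LM} and, independently, Yoshida~\cite{Yos} built a spectral theory for hypergraphs in which the cost of splitting a hyperedge is a submodular function. The theory in~\cite{LM} assigns to each $p\ge1$ a sequence of variational eigenvalues $\lambda_1^{(p)}\le\dots\le\lambda_N^{(p)}$, where $N$ is the number of vertices, and connects them with the multiway Cheeger constants. It provides an approximation guarantee for just one of these numbers. A semidefinite program (SDP) with up to $\zeta!$ constraints per hyperedge approximates $\lambda_2^{(2)}$ within $O(\zeta)$, where $\zeta$ is the largest hyperedge size. Li and Milenkovic conjectured that SDP methods cannot improve this ratio, and they asked for good approximations of $\lambda_k^{(p)}$ when $k\ne2$.

The latter question involves two obstacles. A large hyperedge has exponentially many cuts, of which an efficient algorithm sees very few. In addition, $\lambda_k^{(p)}$ is a min-max value over a topologically defined family of sets, so it is not evident how to relax it, even for a graph.

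We obtain three results. First, we give a polynomial-time algorithm for all $k$ and all $p\ge1$, with no restriction on the size of the hyperedges. For $p\le2$ and fixed $k$ its ratio is $\zeta^{p/2}\,\mathrm{polylog}(N)$. The dependence on $k$ is polynomial, and it disappears if $p=2$ or if the index may be lowered by a small constant fraction. For graphs and homogeneous hypergraphs the power of $\zeta$ is absent. Second, we show that the exponent $p/2$ is optimal for every $p\in[1,2]$ and $k\ge2$. Third, we prove the conjecture of~\cite{LM}, both as an integrality gap and as a conditional hardness result for each fixed large $\zeta$.

\subsection{Other related works and techniques}
For homogeneous hypergraphs, Chan, Louis, Tang and Zhang~\cite{CLTZ} approximate $\lambda_2^{(2)}$ within $O(\log\zeta)$ and prove matching hardness under the Small-Set Expansion Hypothesis. To our knowledge, this logarithmic bound was also the best hardness known for submodular hyperedges of bounded size. Their higher-order algorithm concerns procedural minimizers, which need not be eigenvectors. Yoshida's algorithm~\cite{Yos} for $\lambda_2^{(2)}$ handles large hyperedges at the price of an additive error. For $p=1$ and $k=2$, Svitkina and Fleischer~\cite{SF} determined the optimal ratio $\Theta(\sqrt{N/\log N})$ as a function of $N$ alone, and much better ratios are available for polymatroidal cut functions~\cite{COT}. For graphs, eigenvalues with different $p$ are polynomially related~\cite{Zha}, but such relations do not bound an approximation ratio.

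Our treatment of a single hyperedge is related to approximating a submodular function on $n$ points everywhere. Goemans et al.~\cite{GHIM} achieve the factor $O(\sqrt n\log n)$ for monotone functions. For symmetric functions, Gomory--Hu trees give $n-1$~\cite{DDSSS}, and John's theorem shows that the square root of some quadratic form gives $\sqrt n$~\cite{BHI}. Our relaxation needs a form that is efficiently computable and is also a graph Laplacian.

Several ideas are borrowed. The algorithm uses the Ramsey partitions of Mendel and Naor~\cite{MN}, the interpolation proof of the Sudakov--Fernique inequality, and Blackwell's approachability argument~\cite{Bla}. Its rounding step adapts the spreading and localization method of Lee, Oveis Gharan and Trevisan~\cite{LOT}. The query lower bound uses the hidden-set method of~\cite{GHIM,SF}. The hardness proof adapts the reductions of Raghavendra, Steurer and Tulsiani~\cite{RS,RST}, and it samples random stars as Louis, Raghavendra and Vempala~\cite{LRV} do for vertex expansion.

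Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:lower} states the lower bounds. The proofs appear in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}
Running time counts oracle calls and real arithmetic operations. As is customary, we regard eigendecompositions and explicit convex programs of polynomial size as solvable in polynomial time, and we ignore rounding errors. The letters $C,c$ in estimates denote positive constants, and subscripts indicate what they may depend on.

\subsection{Relevant Background on Submodular Functions}
Let $F:2^\Omega\to\R$ be submodular, with $F(\emptyset)=0$ and $F(S)=F(\Omega\setminus S)$. We call such a function \emph{symmetric submodular}; it is nonnegative. Its base polytope is $\cB=\{y: y(S)\le F(S)\ \forall S,\ y(\Omega)=0\}$, and its Lov\'asz extension is
\[
f(x)=\int_{\R}F(\{v:x_v>t\})\,dt=\max_{y\in\cB}\langle y,x\rangle .
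\]
The greedy algorithm finds a maximizing $y$. The function $f$ is a seminorm that vanishes on constants. It satisfies $f(x\vee x')+f(x\wedge x')\le f(x)+f(x')$ and $f(x)=f(x^+)+f(x^-)$; see~\cite{Bach}.

For $T\subseteq\Omega$ and $A\subseteq T$, put $F_T(A)=\min\{F(S):S\cap T=A\}$. This function is symmetric submodular on $T$, and it can be evaluated by submodular minimization. Its base polytope, padded with zeros, lies in $\cB$. We write $f_T(x)$ for its Lov\'asz extension evaluated at $x|_T$.

We use two further algorithmic facts. Let $\kappa_{uv}$ be the least value of $F$ on a set that separates $u$ from $v$. A \emph{Gomory--Hu tree} is a tree on $\Omega$ in which deleting any edge $uv$ leaves a component of value $\kappa_{uv}$. It can be found in polynomial time, and its $|\Omega|-1$ cuts include a minimum cut for every pair; see~\cite{DDSSS}. Also, a nonnegative submodular function can be maximized over sets of size at most $t$ within a factor $3$ in deterministic polynomial time~\cite{BF}.

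\subsection{Submodular Hypergraphs and Their Spectra}
A submodular hypergraph has a vertex set $V$ of size $N$, vertex weights $\mu_v>0$, and a list $E$ of hyperedges, possibly with repetitions. Each $e\in E$ carries a weight $\vartheta_e>0$ and a symmetric submodular function $w_e$ on $e$, given by a value oracle. The normalization $w_e\le1$ of~\cite{LM} can be absorbed into $\vartheta_e$, so we omit it. A hyperedge is \emph{homogeneous} if $w_e=1$ on all its proper nonempty subsets. Let $\zeta=\max_e|e|\ge2$, let $f_e$ be the Lov\'asz extension of $w_e$, and set
\[
Q_p(x)=\sum_{e\in E}\vartheta_ef_e(x)^p,\qquad \|x\|_{p,\mu}^p=\sum_{v\in V}\mu_v|x_v|^p .
\]
The \emph{genus} of a compact symmetric set $A\not\ni0$ is the least $j$ for which there is an odd continuous map $A\to\R^j\setminus\{0\}$. The variational eigenvalues are
\begin{equation}\label{eq:minmax}
\lambda_k^{(p)}=\inf_A\max_{x\in A}Q_p(x),
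\end{equation}
where $A$ ranges over subsets of $\{\|x\|_{p,\mu}=1\}$ of genus at least $k$. If $Q_2$ is a quadratic form, these are its ordinary eigenvalues relative to $\mu$. It is shown in~\cite{LM} that
\begin{equation}\label{eq:second}
\lambda_2^{(p)}=\min_{x\text{ nonconstant}}\ \frac{Q_p(x)}{\min_{t}\|x-t\one\|_{p,\mu}^p}.
\end{equation}
The conductance of $S$ is $Q_1(\one_S)/\min\{\vol(S),\vol(V\setminus S)\}$, where $\vol(S)=\sum_{v\in S}\mu_v$. The Cheeger constant $h_k$ is the least possible maximum conductance of $k$ disjoint nonempty sets. It satisfies $\lambda_k^{(1)}\le h_k$~\cite{LM}.

\section{Approximation Algorithms for the Spectra of $p$-Laplacians}\label{sec:alg}
Put $s(p)=\max\{p/2,\,p-1\}$, so that $s(p)=p/2$ for $p\le2$.

\begin{theorem}\label{thm:main}
Fix $p\ge1$. Given a submodular hypergraph and $1\le\ell\le k\le N$, let $\delta=(k-\ell+1)/k$. In expected polynomial time one can compute a number $\Lambda$ such that
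\[
\lambda_\ell^{(p)}\ \le\ \Lambda\ \le\ C_p\,\zeta^{s(p)}\big(\delta^{-3}\log^3\zeta\,\log N\big)^p\,\lambda_k^{(p)} .
\]
For graphs and homogeneous hypergraphs the factor is $C_p(\delta^{-3}\log N)^p$. For $p=2$ and $\ell=k$ the factor can be taken to be $C\zeta\log^6\zeta$, for all $k$ simultaneously.
\end{theorem}

The choice $\ell=k$ approximates $\lambda_k^{(p)}$ itself, with $\delta^{-1}=k$. The choice $\ell=\lceil0.99k\rceil$ gives a factor that does not depend on $k$. The algorithm also describes a set of genus at least $\ell$ on which $Q_p\le\Lambda$. For $p=1$ it yields a clustering.

\begin{corollary}\label{cor:cluster}
For $k\ge2$, one can find in expected polynomial time $k$ disjoint nonempty sets, each of conductance at most $Ck^3\sqrt\zeta\,\log^3\zeta\,\log N\cdot h_k$.
\end{corollary}

The algorithm first replaces the oracles by an explicit energy, and then relaxes the min-max problem for that energy.

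\subsection{Replacing Hyperedges by Graphs}
A \emph{graph form} is a function $L(x)=\sum_{\{u,v\}}a_{uv}(x_u-x_v)^2$ with all $a_{uv}\ge0$.

\begin{theorem}\label{thm:graph}
Given a value oracle for a symmetric submodular function on $n\ge2$ points, one can compute in expected polynomial time a graph form $L$ such that
\[
L(x)\le f(x)^2\le Cn\log^6n\cdot L(x)\qquad\text{for all }x .
\]
\end{theorem}

The nonnegativity of the coefficients places $\sum_e\vartheta_eL_e^{p/2}$, for $p\le2$, in the following class.

\begin{definition}
A \emph{$p$-convex energy} is a function $\cE(x)=\Psi\big((|x_u-x_v|^p)_{u,v\in V}\big)$, where $\Psi$ is an explicitly given function of nonnegative arrays that is convex, positively homogeneous and nondecreasing in each entry. We define $\lambda_k(\cE)$ by~\eqref{eq:minmax} with $\cE$ in place of $Q_p$.
\end{definition}

\begin{lemma}\label{lem:surrogate}
For each $p\ge1$ one can compute in expected polynomial time a $p$-convex energy with $\cE\le Q_p\le C_p\,\zeta^{s(p)}\log^{3p}\zeta\cdot\cE$.
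\end{lemma}

\subsection{A Convex Relaxation of the Min-Max Problem}
Let $\epsilon=\delta/4$ and $\sigma(t)=\sgn(t)|t|^{p/2}$. We verify in Appendix~\ref{app:relax} that, for a suitable $b=C_p\,\epsilon^{-\max\{0,\,p/2-1\}}\ge2$,
\begin{equation}\label{eq:scalar}
(\sigma(t)-\sigma(t'))^2\le\tfrac\epsilon4|t|^p+b|t-t'|^p\qquad(t,t'\in\R).
\end{equation}
Add a point $o$ to $V$ to represent the value zero, and write $\hat V=V\cup\{o\}$. The variables of the relaxation are the Gram matrix $Z$ of vectors $(z_v)_{v\in V}$ and a nonnegative array $D$ on the pairs of $\hat V$:
\begin{equation}\label{eq:relax}
\begin{aligned}
\min\quad&\Psi(D|_{V\times V})\\
\text{s.t.}\quad&\textstyle\sum_v\mu_vZ_{vv}=1,\qquad 0\preceq\diag(\mu)^{1/2}Z\diag(\mu)^{1/2}\preceq I/k,\\
&D^{1/p}\text{ is a pseudometric on }\hat V,\qquad D_{vo}=Z_{vv}\quad(v\in V),\\
&\|z_u-z_v\|^2\le\tfrac\epsilon4\|z_u\|^2+bD_{uv}\quad(u,v\in V).
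\end{aligned}
\end{equation}
The program is convex because $(s^{1/p}+t^{1/p})^p$ is concave in $(s,t)$. The matrix $Z$ encodes the genus condition, while $D$ encodes the energy.

\begin{table}[htb]
\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: Approximation of $\lambda_k(\cE)$}\\
\hline
\textbf{Input}: A $p$-convex energy $\cE$, weights $\mu$, and indices $\ell\le k$.\\
1: Solve \eqref{eq:relax}, with value $\mathrm{opt}$. Put $d=D^{1/p}$ and $h_v=d(v,o)$.\\
2: Put $\eta=(\epsilon/4b)^{1/p}$ and $K=C\log N/(\epsilon\eta)$. Draw $t\in[0,1]$ uniformly.\\
3: Randomly partition each shell $\{v:2^{j+t}\le h_v<2^{j+t+1}\}$, $j\in\mathbb Z$,\\
\quad\ into cells of diameter at most $\eta2^{j+t}$, as in \cite[Lemma 3.1]{MN}.\\
4: For each cell $P$, put $\psi_P(v)=\min\{h_v,\,K\,d(v,\hat V\setminus P)\}$.\\
5: If $\sum_P\|\psi_P\|_{p,\mu}^p<1-\epsilon$, return to Step 2.\\
\textbf{Output}: The functions $\psi_P$ and $\Lambda_{\cE}=2(2K)^p\,\mathrm{opt}/\delta$.\\
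\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:relax}
Algorithm 1 runs in expected polynomial time, and
\[
\lambda_\ell(\cE)\le\Lambda_{\cE}\le C_p(\delta^{-3}\log N)^p\lambda_k(\cE).
\]
\end{theorem}

An individual function $\psi_P$ may have a large Rayleigh quotient, since many cells can share the cost of one hyperedge. For this reason the set that certifies the first inequality is built from a skeleton of a cube, on which most cells are active at once.

\section{Optimality of the Approximation Guarantees}\label{sec:lower}

\subsection{Large Hyperedges}
\begin{theorem}\label{thm:oracle}
Fix $p\in[1,2]$, $k\ge2$ and $a\ge1$. For large $\zeta$, no randomized algorithm that makes $\zeta^a$ oracle calls approximates $\lambda_k^{(p)}$ within $c_a(\zeta/\log^3\zeta)^{p/2}$ with probability $2/3$. This holds for hypergraphs with a single hyperedge and $N\le\zeta+k-2$.
\end{theorem}

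\subsection{SDP Methods and Hyperedges of Bounded Size}
When $\zeta$ is fixed, an algorithm can read each $w_e$ in full, and Theorem~\ref{thm:oracle} no longer applies. This is the setting of the conjecture in~\cite{LM}. We formalize SDP methods as follows.

\begin{definition}
A \emph{local relaxation} assigns to each hyperedge a convex, positively homogeneous function $\phi_e$ on positive semidefinite matrices, with $\phi_e(xx^T)\le f_e(x)^2$ for all $x$. Its value is
\[
\inf\Big\{\sum_e\vartheta_e\phi_e(Z):\ Z\succeq0,\ \sum_v\mu_vZ_{vv}=1,\ Z\mu=0\Big\}.
\]
\end{definition}
The SDP of~\cite{LM} corresponds to $\phi_e(Z)=\max_{y\in\cB_e}y^TZy$. Replacing each $f_e^2$ by a quadratic lower bound, such as a rescaled clique expansion, corresponds to linear $\phi_e$.

\begin{theorem}\label{thm:gap}
For every $\zeta\ge2$ there is a submodular hypergraph with hyperedges of size at most $\zeta$ and $\lambda_2^{(2)}>0$ on which every local relaxation has value at most $4\pi^2\lambda_2^{(2)}/(\zeta-1)$.
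\end{theorem}

The \emph{expansion} of a vertex set in a regular graph is the probability that a random step from a uniformly random vertex of the set leaves the set. The Small-Set Expansion Hypothesis~\cite{RS} states that for every $\eta>0$ there is $\delta>0$ for which the following two cases are NP-hard to distinguish: (Yes) some set of measure $\delta$ has expansion at most $\eta$; (No) every set of measure $\delta$ has expansion at least $1-\eta$.

\begin{theorem}\label{thm:sse}
Assume the Small-Set Expansion Hypothesis. There is an absolute constant $c>0$ such that, for every $k\ge2$ and every sufficiently large fixed $\zeta$, approximating $\lambda_k^{(2)}$ within $c\zeta$ is NP-hard.
\end{theorem}

This is tight for every $k$. Indeed, for fixed $\zeta$, the John ellipsoids of the polytopes $\cB_e$ give a quadratic form within a factor $\zeta$ of $Q_2$, as in~\cite{BHI}.

We leave two questions open. One is whether the factor $k^{3p}$ can be removed when $\ell=k$ and $p\ne2$. The other is the optimal exponent of $\zeta$ for $p>2$.

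\begin{thebibliography}{99}\small
\bibitem{Bach} F.~Bach, Learning with submodular functions: a convex optimization perspective, \emph{Found. Trends Mach. Learn.}, 2013.
\bibitem{BHI} M.-F.~Balcan, N.~Harvey and S.~Iwata, Learning symmetric non-monotone submodular functions, \emph{DISCML}, 2012.
\bibitem{Bla} D.~Blackwell, An analog of the minimax theorem for vector payoffs, \emph{Pacific J. Math.}, 1956.
\bibitem{BF} N.~Buchbinder and M.~Feldman, Deterministic algorithms for submodular maximization problems, \emph{SODA}, 2016.
\bibitem{CLTZ} T-H.~H.~Chan, A.~Louis, Z.~G.~Tang and C.~Zhang, Spectral properties of hypergraph Laplacian and approximation algorithms, \emph{J. ACM}, 2018.
\bibitem{COT} A.~Chen, L.~Orecchia and E.~Tani, Submodular hypergraph partitioning: metric relaxations and fast algorithms via an improved cut-matching game, preprint, 2023.
\bibitem{DDSSS} N.~Devanur, S.~Dughmi, R.~Schwartz, A.~Sharma and M.~Singh, On the approximation of submodular functions, arXiv:1304.4948.
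\bibitem{GHIM} M.~Goemans, N.~Harvey, S.~Iwata and V.~Mirrokni, Approximating submodular functions everywhere, \emph{SODA}, 2009.
\bibitem{KO} G.~Kindler and R.~O'Donnell, Gaussian noise sensitivity and Fourier tails, \emph{CCC}, 2012.
\bibitem{LOT} J.~R.~Lee, S.~Oveis Gharan and L.~Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, \emph{J. ACM}, 2014.
\bibitem{LM} P.~Li and O.~Milenkovic, Submodular hypergraphs: $p$-Laplacians, Cheeger inequalities and spectral clustering, \emph{ICML}, 2018; arXiv:1803.03833.
\bibitem{LRV} A.~Louis, P.~Raghavendra and S.~Vempala, The complexity of approximating vertex expansion, \emph{FOCS}, 2013.
\bibitem{Mat} J.~Matou\v sek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.
\bibitem{MN} M.~Mendel and A.~Naor, Ramsey partitions and proximity data structures, \emph{J. Eur. Math. Soc.}, 2007; arXiv:cs/0511084.
\bibitem{MOO} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.}, 2010.
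\bibitem{RS} P.~Raghavendra and D.~Steurer, Graph expansion and the unique games conjecture, \emph{STOC}, 2010.
\bibitem{RST} P.~Raghavendra, D.~Steurer and M.~Tulsiani, Reductions between expansion problems, \emph{CCC}, 2012.
\bibitem{SF} Z.~Svitkina and L.~Fleischer, Submodular approximation: sampling-based algorithms and lower bounds, \emph{SIAM J. Comput.}, 2011.
\bibitem{Yos} Y.~Yoshida, Cheeger inequalities for submodular transformations, \emph{SODA}, 2019; arXiv:1708.08781.
\bibitem{Zha} D.~Zhang, Homological eigenvalues of graph $p$-Laplacians, arXiv:2110.06054.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Preliminary Proofs}
In this section and the next, $F$ is symmetric submodular on a set $\Omega$ of size $n$. Auxiliary notation is local to each section.

\begin{lemma}\label{lem:gauss}
Let $\xi,\xi'$ be centered Gaussian vectors in $\R^\Omega$ with $\E(\xi_u-\xi_v)^2\le\E(\xi'_u-\xi'_v)^2$ for all $u,v$. Then $\E f(\xi)\le\E f(\xi')$.
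\end{lemma}
\begin{proof}
Convolving $f$ with a narrow Gaussian changes it by a uniformly small amount and makes it smooth, with bounded first and second derivatives. It suffices to treat this smoothed function $\tilde f$. The lattice inequality survives convolution, so $H_{uv}=-\partial_u\partial_v\tilde f\ge0$ for $u\ne v$. Invariance under adding constants makes the rows of the Hessian sum to zero. Take $\xi,\xi'$ independent and put $\xi^t=\sqrt{1-t}\,\xi+\sqrt t\,\xi'$. Gaussian integration by parts gives
\[
\frac d{dt}\E\tilde f(\xi^t)=\frac12\sum_{\{u,v\}}\E H_{uv}(\xi^t)\,\big[\E(\xi'_u-\xi'_v)^2-\E(\xi_u-\xi_v)^2\big]\ge0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cover}
If every pair of points lies in at least $m/4$ of the sets $W_1,\dots,W_m\subseteq\Omega$, then $f(x)\le\frac2{\sqrt m}\sum_jf_{W_j}(x)$ for all $x$.
\end{lemma}
\begin{proof}
Write $x|_{W_j}$ as a constant plus a nonnegative combination of indicators of its level sets. Replace each level set by a minimizer in the definition of $F_{W_j}$. This produces $x^j\in\R^\Omega$ that agrees with $x$ on $W_j$ and has $f(x^j)\le f_{W_j}(x)$. Let $g_0,\dots,g_m$ be independent standard Gaussians. Lemma~\ref{lem:gauss} applies to $\xi=g_0x$ and $\xi'=\frac2{\sqrt m}\sum_jg_jx^j$. Use the triangle inequality on $f(\xi')$ and cancel $\E|g_0|$.
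\end{proof}

\begin{lemma}\label{lem:witness}
Let $X$ be a matrix with columns $(z_v)_{v\in\Omega}$, let $T\ne\emptyset$, and suppose $|\psi_u-\psi_v|\le\|z_u-z_v\|$ for $u,v\in T$. In expected polynomial time one can find $y\in\cB$ with $\|Xy\|\ge f_T(\psi)/(13\sqrt{|T|})$.
\end{lemma}
\begin{proof}
We may assume $f_T(\psi)>0$. Let $g$ be a standard Gaussian in the span of $\{z_v:v\in T\}$, and put $\nu(g)=f_T(X^Tg)$ and $m=\E\nu(g)$. Lemma~\ref{lem:gauss} for $F_T$ gives $m\ge\sqrt{2/\pi}\,f_T(\psi)$.

The seminorm $\nu$ dominates $|\langle w,\cdot\rangle|$ for some $w$ whose length is the Lipschitz constant of $\nu$. Hence that constant is at most $\sqrt{\pi/2}\,m$, and the Gaussian Poincar\'e inequality gives $\E\nu^2\le3m^2$. By the Paley--Zygmund inequality, $\Prob(\nu\ge m/2)\ge1/12$. Also $\Prob(\|g\|^2>25|T|)\le1/25$. So with probability at least $1/24$ we have $\nu(g)/\|g\|\ge m/(10\sqrt{|T|})$. The greedy base $y$ of $F_T$ for $X^Tg$ satisfies $\langle g,Xy\rangle=\nu(g)$, and it then has the required property. We repeat until this property holds.
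\end{proof}

\section{Proof of Theorem~\ref{thm:graph}}
If $F(A)=0$, then $F(S)=F(S\cap A)+F(S\setminus A)$ for all $S$~\cite{LM}. By splitting repeatedly we get $f=\sum_if_i$ on disjoint ground sets of sizes $n_i$, with no nontrivial zero cuts in any part. Since $\sum_if_i^2\le f^2\le n\sum_if_i^2/n_i$, forms for the parts can simply be added. We therefore assume that $F$ is positive on proper nonempty sets.

For a graph form $U$ with coefficients $a_{uv}$ and for vectors $z_v$, write $U[z]=\sum a_{uv}\|z_u-z_v\|^2$.

\begin{lemma}\label{lem:key}
Let $X$ have distinct columns $z_v\in\R^{n-1}$. In expected polynomial time one can find a graph form $U\ge f^2$ and $y\in\cB$ with $U[z]\le K_n\|Xy\|^2$, where $K_n=Cn\log^6n$.
\end{lemma}

\begin{proof}
Say that a seminorm $\nu$ has \emph{cost at most} $\omega$ if we have computed a graph form $U\ge\nu^2$ with $U[z]\le\omega^2$. Costs add, because $(\sum\nu_i)^2\le(\sum\omega_i)\sum U_i/\omega_i$. We maintain $y\in\cB$ and $R=\|Xy\|$, and we show that $f$ has cost $O(R\sqrt n\log^3n)$.

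\smallskip\noindent\textbf{Step 1: Ultrametrics.} We use the following result~\cite[Theorem 3.2 and the proof of Lemma 2.1]{MN}. Given an $n$-point metric $d$, one can sample in polynomial time a subset $W$ and an ultrametric $\rho$ on $W$ such that $d\le\rho\le\alpha d$ on $W$, where $\alpha=O(\log n)$, and each point lies in $W$ with probability at least $3/4$.

Apply this to $d(u,v)=\|z_u-z_v\|$. Each pair lies in $W$ with probability at least $1/2$. So $m=O(\log n)$ samples satisfy the hypothesis of Lemma~\ref{lem:cover} with probability at least $1/2$, and we resample until they do. It remains to show that each $f_W$ has cost $O(\beta\sqrt n\log^{3/2}n)$, where $\beta=26\alpha R$.

\smallskip\noindent\textbf{Step 2: Tests.} Below we use the inequality
\begin{equation}\label{eq:test}
f_T(\psi)\le\beta\sqrt{|T|}
\end{equation}
for polynomially many explicit sets $T\subseteq W$ and functions $\psi$ that are $1$-Lipschitz for $\rho$. The algorithm tests each instance. If one fails, Lemma~\ref{lem:witness} applied to $\psi/\alpha$ supplies a new $y$ that at least doubles $R$, and we restart. Initially we take the $y\in\cB$ that maximizes the largest coordinate of $Xy$. As $\cB=-\cB$, this gives $R\ge\max_{\cB}\|Xy\|/\sqrt n>0$. Hence there are $O(\log n)$ restarts, and we may assume that all tests succeed.

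\smallskip\noindent\textbf{Step 3: Disjoint clusters.} The balls of $\rho$ form a rooted tree whose leaves are the points of $W$. At each internal node call one child of largest cardinality heavy, and call the others light. The representative of a node is the leaf reached from it through heavy children. For a light node $P$, let $u_P$ be its representative, $u'_P$ the representative of its parent, and $\Delta_P$ the $\rho$-diameter of its parent. Telescoping along the tree gives
\[
x|_W=\text{constant}+\sum_{P\text{ light}}(x_{u_P}-x_{u'_P})\one_P,\qquad d(u_P,u'_P)\le\Delta_P .
\]
A light node has at most half the size of its parent. So for each power of two $s$, the light nodes with $s\le|P|<2s$ are disjoint. There are $O(\log n)$ such families. Fix one, say $P_1,\dots,P_q$ with $q\le n/s$, and abbreviate its data to $u_i,u'_i,\Delta_i$. It suffices to show that
\begin{equation}\label{eq:family}
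x\mapsto f_W\Big(\sum_{i\le q}(x_{u_i}-x_{u'_i})\one_{P_i}\Big)\quad\text{has cost }O(\beta\sqrt{n\log n}).
\end{equation}
For $I\subseteq[q]$ put $\psi_I=\sum_{i\in I}\Delta_i\one_{P_i}$ and $G(I)=f_W(\psi_I)$. The function $G$ is nonnegative, and it is submodular by the lattice inequality. Each $P_i$ is at $\rho$-distance at least $\Delta_i$ from $W\setminus P_i$, so $\psi_I$ is $1$-Lipschitz for $\rho$.

\smallskip\noindent\textbf{Step 4: Merging.} Suppose $A\subseteq S\subseteq W\setminus B$. Submodularity gives
\[
F_W(A\cup B)+F_W(S)\ge F_W(A)+F_W(S\cup B),\qquad F_W(S\cup B)+F_W(W\setminus S)\ge F_W(B).
\]
Hence $F_W(A)+F_W(B)-F_W(A\cup B)\le2F_W(S)$. For disjoint $I,J$ let $T=\bigcup_{i\in I\cup J}P_i$. Apply the last inequality to $A=\{\psi_I>t\}$ and $B=\{\psi_J>t\}$, where $S$ minimizes $F_W$ subject to $S\cap T=A$. Integrating over $t>0$ and using~\eqref{eq:test}, we get
\begin{equation}\label{eq:merge}
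G(I)+G(J)-G(I\cup J)\le2f_T(\psi_I)\le r\sqrt{|I\cup J|},\qquad r=2\beta\sqrt{2s}.
\end{equation}
We claim that disjoint nonempty sets $I_1,\dots,I_M$ satisfy
\begin{equation}\label{eq:sum}
\sum_jG(I_j)\le\beta\sqrt n+4r\sum_j\sqrt{|I_j|}.
\end{equation}
Label each $I_j$ by the power of two in $[|I_j|,2|I_j|)$. While two sets have the same label $t$, merge them and label the union $2t$. The loss in~\eqref{eq:merge} is at most $r\sqrt{2t}$, and the sum of the square roots of the labels drops by $(2-\sqrt2)\sqrt t$. Once the labels are distinct, merge the sets in increasing order; absorbing a set of label $t$ loses at most $r\sqrt{2t}$. The total loss is at most $(1+\sqrt2)r\sum_j\sqrt{2|I_j|}\le4r\sum_j\sqrt{|I_j|}$. The final union has value at most $\beta\sqrt n$, by~\eqref{eq:test} with $T=W$. This proves~\eqref{eq:sum} using $M$ tests.

\smallskip\noindent\textbf{Step 5: Greedy blocks.} Start with all indices of $[q]$ available. For every $t$, maximize $G$ within a factor $3$ over available sets of size at most $t$. Among the nonempty outputs choose $I$ with the largest ratio $\theta=G(I)/\sqrt{|I|}$, taking $\theta=0$ if there is none. Every available set $J$ then has $G(J)\le3\theta\sqrt{|J|}$. If $\theta>8r$, remove $I$ and repeat. Otherwise stop.

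Let $I_1,\dots,I_M$ be the removed sets, with ratios $\theta_1,\dots,\theta_M$. Let $I_0$ be the remainder and put $\theta_0=8r$. In~\eqref{eq:sum} the last term is at most half the left side, so $\sum_{j\ge1}G(I_j)\le2\beta\sqrt n$. Also $\theta_0\sqrt{|I_0|}\le8r\sqrt{n/s}\le23\beta\sqrt n$. Thus
\begin{equation}\label{eq:blocks}
\sum_{j\ge0}\theta_j\sqrt{|I_j|}\le25\beta\sqrt n,\qquad G(J)\le3\theta_j\sqrt{|J|}\quad(J\subseteq I_j).
\end{equation}
Let $\xi\in\R^{I_j}$ be nonnegative, with decreasing rearrangement $\xi^*$. Decomposing $\xi$ into level sets gives
\[
f_W\Big(\sum_{i\in I_j}\xi_i\Delta_i\one_{P_i}\Big)\le3\theta_j\sum_t\xi^*_t(\sqrt t-\sqrt{t-1})\le3\theta_j\sqrt{1+\ln n}\,\|\xi\|_2 .
\]
For signed $\xi$ we lose a factor $\sqrt2$. Taking $\xi_i=(x_{u_i}-x_{u'_i})/\Delta_i$ yields
\[
f_W\Big(\sum_{i\in I_j}(x_{u_i}-x_{u'_i})\one_{P_i}\Big)^2\le18(1+\ln n)\,\theta_j^2\sum_{i\in I_j}\frac{(x_{u_i}-x_{u'_i})^2}{\Delta_i^2}.
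\]
The right side is a graph form, and $d(u_i,u'_i)\le\Delta_i$. So block $j$ has cost $O(\theta_j\sqrt{|I_j|\log n})$. Summing with~\eqref{eq:blocks} proves~\eqref{eq:family}.
\end{proof}

We now deduce the theorem. For each edge $uv$ of a Gomory--Hu tree put $t_{uv}=\kappa_{uv}(x_u-x_v)$. The vector $t\in\R^{n-1}$ determines $x$ up to a constant, say $x=Jt+\text{constant}$. The integral formula and the triangle inequality give $\|t\|_\infty\le f(x)\le\|t\|_1$. In these coordinates a graph form $U$ is a matrix $\hat U\succeq0$, and $y\in\cB$ becomes $\hat y=J^Ty$. We have
\begin{equation}\label{eq:crude}
\langle\hat y,t\rangle^2\le f(x)^2,\qquad\|t\|_2^2/n\le f(x)^2,\qquad\|\hat y\|_2^2\le n .
\end{equation}
Given $P\succeq0$ of trace one, put $Z=P+I/n^2$ and apply Lemma~\ref{lem:key} to $X=Z^{1/2}J^T$. It returns $U\ge f^2$ and $y$ with
\[
\tr(Z\hat U)\le K_n\,\hat y^TZ\hat y\le K_n(\hat y^TP\hat y+1/n).
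\]
Therefore $M=\hat U/K_n-\hat y\hat y^T-I/n$ satisfies $\tr(PM)\le0$. Since $\tr\hat U\le n^2\tr(Z\hat U)\le2K_nn^3$, it also satisfies $\|M\|_F\le3n^3$.

Start from $A=0$. Repeatedly take $P$ proportional to the positive part $A_+$, or arbitrary if $A_+=0$, and add the resulting $M$ to $A$. The number $\|A_+\|_F$ is the distance from $A$ to the negative semidefinite cone, so
\[
\|(A+M)_+\|_F^2\le\|A_++M\|_F^2\le\|A_+\|_F^2+9n^6 .
\]
After $9n^8$ rounds, the average of the matrices $M$ is at most $I/n$. By~\eqref{eq:crude}, the average $\bar U$ of the forms satisfies $f^2\le\bar U\le3K_nf^2$. We output $L=\bar U/(3K_n)$. \qed

\section{Proof of Lemma~\ref{lem:surrogate}}
Apply Theorem~\ref{thm:graph} to each hyperedge, obtaining $L_e$ with coefficients $a^e_{uv}$. For $p\le2$ take
\[
\Psi(D)=\sum_e\vartheta_e\Big(\sum a^e_{uv}D_{uv}^{2/p}\Big)^{p/2}.
\]
This is a sum of weighted $\ell_{2/p}$ norms, and $\cE=\sum_e\vartheta_eL_e^{p/2}$ has the stated distortion.

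For $p>2$, fix a hyperedge of size $n$ and drop the index $e$. Put $L_p(x)=\sum a_{uv}\kappa_{uv}^{p-2}|x_u-x_v|^p$, summing over pairs with $a_{uv}>0$. Since $\kappa_{uv}|x_u-x_v|\le f(x)$, we have $L_p\le f^{p-2}L\le f^p$. Assign each pair to a Gomory--Hu cut $S$ that is a minimum cut for it. From $L(\one_S)\le F(S)^2$ we get $\kappa_{uv}>0$ and $\sum a_{uv}/\kappa_{uv}^2\le n$. H\"older's inequality now gives $L\le n^{1-2/p}L_p^{2/p}$, and so $f^p\le C_pn^{p-1}\log^{3p}n\cdot L_p$. Summing over the hyperedges gives an energy with linear $\Psi$. \qed

\section{Proof of Theorem~\ref{thm:relax}}\label{app:relax}
We first check~\eqref{eq:scalar}. For $p\le2$, its left side is at most $|t-t'|^p$ when the signs agree, and at most $2(|t|^p+|t'|^p)\le2|t-t'|^p$ otherwise. For $p>2$ it is at most $(p/2)^2(|t|+|t-t'|)^{p-2}|t-t'|^2$. This is at most $\frac\epsilon4|t|^p$ when $|t-t'|\le c_p\sqrt\epsilon\,|t|$, and at most $b|t-t'|^p$ otherwise.

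\subsection{Validity of the Relaxation}
Let $A\subseteq\{\|x\|_{p,\mu}=1\}$ have genus at least $k$. The map $w(x)=(\sqrt{\mu_v}\,\sigma(x_v))_v$ is odd and continuous, and it sends $A$ into the Euclidean unit sphere. Let $P\succeq0$ have trace one. By the definition of genus, there is $x\in A$ such that $w(x)$ is orthogonal to the top $k-1$ eigenvectors of $P$. Then $w(x)^TPw(x)\le1/k$.

Apply the minimax theorem to such matrices $P$ and the compact convex hull of $\{w(x)w(x)^T:x\in A\}$. We obtain a distribution on $A$ with $\E\,ww^T\preceq I/k$. Put $x_o=0$ and
\[
Z_{uv}=\E\,\sigma(x_u)\sigma(x_v),\qquad D_{uv}=\E|x_u-x_v|^p .
\]
Minkowski's inequality and~\eqref{eq:scalar} show that $(Z,D)$ is feasible. By convexity its value is at most $\E\,\cE(x)\le\max_A\cE$. Hence $\mathrm{opt}\le\lambda_k(\cE)$. Since $p+2+\max\{0,p/2-1\}\le3p$, we have $2(2K)^p/\delta\le C_p(\delta^{-3}\log N)^p$. This proves the upper bound on $\Lambda_{\cE}$.

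\subsection{Analysis of the Rounding}
Give $v$ the mass $\mu_vh_v^p=\mu_v\|z_v\|^2$; the total mass is one. Fix a cell $P$ and $u\in P$. Every $v\in P$ has $d(u,v)\le\eta h_u$, so the last constraint in~\eqref{eq:relax} gives $\|z_u-z_v\|^2\le\frac\epsilon2\|z_u\|^2$. The squared sine of the angle between $z_u$ and $z_v$ is thus at most $\epsilon/2$. The matrix constraint is equivalent to $\sum_v\mu_vz_vz_v^T\preceq I/k$. Testing it in the direction of $z_u$ gives
\begin{equation}\label{eq:cellmass}
\|\psi_P\|_{p,\mu}^p\le\sum_{v\in P}\mu_v\|z_v\|^2\le\frac1{k(1-\epsilon/2)}\le\frac{1+\epsilon}k .
\end{equation}

The random partition of~\cite[Lemma 3.1]{MN} into cells of diameter at most $\Delta$ keeps any given ball of radius $\rho\le\Delta/8$ in one cell with probability at least $N^{-16\rho/\Delta}$. Let $h_v>0$, and consider the ball of radius $h_v/K$ about $v$ in $\hat V$. On this ball $h$ lies in $(1\pm1/K)h_v$, so the ball leaves the shell of $v$ with probability $O(1/K)$. If it stays in the shell, it is split with probability $O(\log N/(\eta K))$. For a large enough constant in $K$, the ball therefore lies in one cell $P$ with probability at least $1-\epsilon/2$. In that case $\psi_P(v)=h_v$. By Markov's inequality, Step 5 accepts with probability at least $1/2$.

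Suppose there are $q$ cells. For $c\in[-1,1]^q$ put $x^c=\sum_Pc_P\psi_P$. Each $\psi_P$ is $K$-Lipschitz for $d$ and vanishes outside $P$. So $x^c$ is $2K$-Lipschitz, and monotonicity of $\Psi$ gives
\begin{equation}\label{eq:energy}
\cE(x^c)\le(2K)^p\,\mathrm{opt}.
\end{equation}
By Step 5 and~\eqref{eq:cellmass}, if we delete at most $\ell-1$ cells, the remaining ones satisfy
\[
\sum\|\psi_P\|_{p,\mu}^p\ge1-\epsilon-(1+\epsilon)(1-\delta)\ge\delta/2 .
\]
In particular $q\ge\ell$. Let $\Sigma$ be the $(\ell-1)$-skeleton of $[-1,1]^q$, that is, the set of $c$ with at most $\ell-1$ coordinates different from $\pm1$. Then $\|x^c\|_{p,\mu}^p\ge\delta/2$ for $c\in\Sigma$.

The set $\Sigma$ avoids the origin and is $(\ell-2)$-connected. Hence it receives an odd continuous map from the sphere $S^{\ell-1}$, and it has genus at least $\ell$ by the Borsuk--Ulam theorem~\cite[Section 5.3]{Mat}. Its image under the odd continuous map $c\mapsto x^c/\|x^c\|_{p,\mu}$ also has genus at least $\ell$. By~\eqref{eq:energy}, $\cE\le\Lambda_{\cE}$ on this image. \qed

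\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cluster}}
Pointwise inequalities between energies pass to the min-max values~\eqref{eq:minmax}. Run Algorithm 1 on the energy of Lemma~\ref{lem:surrogate}, and multiply its output by the distortion bound of that lemma. This proves the first claim. For homogeneous hypergraphs, $Q_p$ is itself $p$-convex, with $\Psi(D)=\sum_e\vartheta_e\max_{u,v\in e}D_{uv}$. For $p=2$, the energy $\sum_e\vartheta_eL_e$ is a quadratic form, and we compute its eigenvalues directly.

For the corollary take $p=1$ and $\ell=k$, so that $\epsilon=1/(4k)$. Give each cell the weight $k\|\psi_P\|_{1,\mu}$. These weights are at most $1+\epsilon$, and their sum is at least $k-1/4$. Let each cell of weight at least $1/4$ form its own group. Pack the other cells into groups of weight in $[1/4,1/2)$, leaving less than $1/4$ unused. Since $(k-1)(1+\epsilon)+1/4<k-1/4$, there are at least $k$ groups.

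The sum $x$ of the functions $\psi_P$ in a group has $\cE(x)/\|x\|_{1,\mu}\le8kK\,\mathrm{opt}$ by~\eqref{eq:energy}. Hence $Q_1(x)/\|x\|_{1,\mu}\le\theta$, where $\theta=Ck^3\sqrt\zeta\log^3\zeta\log N\cdot\lambda_k^{(1)}$. By the integral formula, some nonempty level set $S$ inside the support of $x$ has $Q_1(\one_S)\le\theta\vol(S)$. This gives $k$ disjoint sets. If one of them has more than half the total volume, replace it by the complement of the union of the others. By subadditivity of $Q_1$, all $k$ sets then have conductance at most $\theta$. Finally, $\lambda_k^{(1)}\le h_k$. \qed

\section{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}
After adding $k-2$ isolated vertices to a hypergraph, the new $\lambda_k^{(p)}$ equals the old $\lambda_2^{(p)}$. Indeed, a set of genus at least $k$ meets the subspace on which the new coordinates vanish in a set of genus at least two. Conversely, we can test on the span of the new coordinate vectors, $\one$, and a minimizer of~\eqref{eq:second}. So we may assume $k=2$.

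Let $n=2\lfloor\zeta/2\rfloor$, and take one hyperedge $V$ of size $n$, with all weights equal to one. Let $R\subset V$ be uniformly random of size $n/2$. For each power of two $t\le n/2$ put $b_t=\sqrt{(a+2)t\ln n}$ and
\begin{align*}
g^0_t(S)&=\min\{t,|S|\},\\
g^R_t(S)&=\min\big\{t,\ \min\{|S\cap R|,t/2+b_t\}+\min\{|S\setminus R|,t/2+b_t\}\big\}.
\end{align*}
Both functions are monotone and submodular, and both equal $t$ at $V$. Hence
\[
F^\bullet(S)=\sum_tt^{-1/2}\big(g^\bullet_t(S)+g^\bullet_t(V\setminus S)-t\big),\qquad\bullet\in\{0,R\},
\]
is symmetric submodular.

If $1\le|S|\le n/2$, the term with $|S|/2<t\le|S|$ shows that $F^0(S)\ge\sqrt{|S|/2}$. For $x$ with median zero, the integral formula then gives $f^0(x)\ge\|x\|_2/\sqrt2\ge n^{1/2-1/p}\|x\|_p/\sqrt2$. By~\eqref{eq:second}, $F^0$ has $\lambda_2^{(p)}\ge n^{p/2-1}/2$. On the other hand, $F^R(R)\le\sum_t2b_t/\sqrt t\le C_a\log^{3/2}n$. Testing~\eqref{eq:second} on $\one_R$ shows that $F^R$ has $\lambda_2^{(p)}\le C_an^{-1}\log^{3p/2}n$.

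Fix $S$ and $t$, and choose $S'\subseteq S$ of size $\min\{t,|S|\}$. By Hoeffding's inequality for sampling without replacement, both $|S'\cap R|$ and $|S'\setminus R|$ are at most $t/2+b_t$, except with probability $2n^{-2a-4}$. In that case
\[
g^0_t(S)=|S'|=g^R_t(S')\le g^R_t(S)\le g^0_t(S).
\]
Fix the random bits of an algorithm and run it on $F^0$. Take a union bound over its queries, their complements and all $t$. With probability $1-o(1)$ the algorithm behaves identically on $F^R$. It therefore cannot separate the two values of $\lambda_2^{(p)}$. \qed

\section{Proof of Theorem~\ref{thm:gap}}
Put $r=\zeta-1$. Let $(a,b_1,\dots,b_r)$ be a random tuple of vertices in which the pairs $(a,b_i)$ have a common symmetric law with marginal $\mu$. The \emph{star energy}
\[
Q^\star(x)=\E\Big(\frac1r\sum_{i=1}^r|x_a-x_{b_i}|\Big)^2
\]
is the energy $Q_2$ of a submodular hypergraph. Each tuple contributes a hyperedge that carries the cut function of a star, divided by $r$.

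\begin{lemma}\label{lem:star}
Let $u\ge0$. If every set $S=\{u>t\}$ with $t\ge0$ satisfies $\Prob(a\in S,b_1\notin S)\ge\varphi\mu(S)$, then $Q^\star(u)\ge\varphi^2\|u\|_{2,\mu}^2$.
\end{lemma}
\begin{proof}
Integrate over the level sets of $u^2$, and then use symmetry and Cauchy--Schwarz:
\[
2\varphi\|u\|_{2,\mu}^2\le\E|u_a^2-u_{b_1}^2|=2\,\E\Big[u_a\cdot\frac1r\sum_i|u_a-u_{b_i}|\Big]\le2\|u\|_{2,\mu}\sqrt{Q^\star(u)}.\qedhere
\]
\end{proof}

Let $g,g_1,\dots,g_r$ be independent standard Gaussians in $\R^d$, with $d\ge r$. For an integer $m$, put $\theta=\pi/(2m)$ and $g'_i=g\cos\theta+g_i\sin\theta$. Every set $S$ of Gaussian measure $t$ satisfies
\begin{equation}\label{eq:rot}
\Prob(g\in S,\ g'_1\notin S)\ge t(1-t)/m .
\end{equation}
This is the rotation argument of~\cite{KO}. In the sequence $g\cos j\theta+g_1\sin j\theta$, $0\le j\le m$, the endpoints are independent and consecutive terms have the law of $(g,g_1')$, so a union bound applies.

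Let $V$ be a finite partition of $\R^d$ into cells of positive measure. Let $a,b_i$ be the cells containing $g,g_i'$, and take $Q_2=Q^\star$. For $x$ with median zero we have $Q_2(x)\ge Q_2(x^+)+Q_2(x^-)$. So Lemma~\ref{lem:star} with $\varphi=1/(2m)$ gives $\lambda_2^{(2)}\ge\theta^2/\pi^2$.

Now put $z_v=\E[g/\sqrt d\mid g\in v]$, with Gram matrix $Z$. Then $Z\mu=0$. For a hyperedge $e$, let $\Gamma$ be the $r\times r$ Gram matrix of the vectors $z_a-z_{b_i}$. By polar decomposition, there is an orthonormal basis of $\R^d$ in which these vectors are the columns of $\Gamma^{1/2}$, padded with zeros. Let $x^j_v$ be the $j$th coordinate of $z_v$ in this basis. Then $Z=\sum_jx^j(x^j)^T$, and every local relaxation satisfies
\[
\phi_e(Z)\le\sum_jf_e(x^j)^2=r^{-2}\,\Xi(\Gamma),
\]
where $\Xi(\Gamma)$ is the sum of the squared $\ell_1$ norms of the rows of $\Gamma^{1/2}$. The function $\Xi$ is continuous and positively homogeneous, with $\Xi(\Gamma)\le r\tr\Gamma$ and $\Xi(I)=r$. Hence $\E\,\Xi(\Gamma)$ is continuous under $L^1$ convergence of $\Gamma$.

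As the partition is refined, $z_a\to g/\sqrt d$ in $L^2$. So $\Gamma$ tends in $L^1$ to the Gram matrix of the vectors $(g-g'_i)/\sqrt d$. As $d\to\infty$, this matrix tends in $L^1$ to $\sin^2\theta\,I+(1-\cos\theta)^2\one\one^T$, which is $\theta^2(I+o(1))$ as $m\to\infty$. Choose $m$, then $d$, and then the partition, so that $\E\,\Xi(\Gamma)\le2r\theta^2$ and $\sum_v\mu_vZ_{vv}\ge1/2$. After normalizing $Z$, the value of the relaxation is at most $4\theta^2/r\le4\pi^2\lambda_2^{(2)}/r$. \qed

\section{Proof of Theorem~\ref{thm:sse}}
As in Appendix~\ref{app:oracle}, we may assume $k=2$. Put $r=\zeta-1$, $m=\lceil\sqrt r\rceil$, $\epsilon=2/m^2$ and $\beta=1/(12mr)$. Give $\{0,1\}^R$ the product measure in which each bit equals one with probability $\beta$. Let $z'$ be obtained from $z$ by resampling each bit independently with probability $\epsilon$.

We use the Majority Is Stablest theorem~\cite[Theorem 4.4]{MOO} with correlation $\rho=\cos(\pi/2m)\ge1-\epsilon$. It provides $\tau>0$ and $D$, depending only on $r$, with the following property. If $g:\{0,1\}^R\to[0,1]$ has mean $t$ and all its degree-at-most-$D$ influences $\Inf_i(g)$ are below $\tau$, then $\E g(z)g(z')\le\Gamma_\rho(t)+\beta$. Here $\Gamma_\rho(t)$ is the probability that two $\rho$-correlated standard Gaussians both lie in a half-line of measure $t$. By~\eqref{eq:rot}, such a function satisfies
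\begin{equation}\label{eq:mis}
\E\,g(z)(1-g(z'))\ge t(1-t)/m-\beta .
\end{equation}
Recall that $\Inf_i$ is convex in $g$, is at most one, and satisfies $\sum_i\Inf_i(g)\le D$.

\subsection{The Construction}
Choose $\eta$ sufficiently small in terms of $r$, and let $\delta$ be given by the hypothesis. Let the input graph have vertex set $V_0$, with uniform measure, and random walk operator $H$. We may assume that $\delta|V_0|\ge2$ is an integer. Put $R=\lceil1/(\beta\delta)\rceil\le2/(\beta\delta)$.

Draw $A\in V_0^R$ uniformly. Given $A$, draw $B$ coordinatewise: with probability $1-\epsilon$, $B_i$ is a random neighbor of $A_i$, and otherwise it is a \emph{fresh} uniform vertex. Draw $B'$ in the same way, independently given $A$. Draw $(z,z')$ independently of these, and form the multisets
\[
\omega=\{B_i:z_i=1\},\qquad\omega'=\{B'_i:z'_i=1\}.
\]
The law of $(\omega,\omega')$ is symmetric. The vertices of our hypergraph are the multisets of at most $R$ elements of $V_0$, and $\mu$ is the law of $\omega$. Draw $a\sim\mu$, and draw $b_1,\dots,b_r$ independently from the law of $\omega'$ given $\omega=a$. With independent $v_0,\dots,v_r\sim\mu$, set
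\[
Q_2(x)=Q^\star(x)+r^{-2}\,\E\max_{i,j}(x_{v_i}-x_{v_j})^2 .
\]
The second term consists of homogeneous hyperedges. Since $r$ and $R$ are constants, the construction takes polynomial time. We show that $\lambda_2^{(2)}\le C/r^2$ in the Yes case and $\lambda_2^{(2)}\ge c/r$ in the No case, with absolute constants.

\subsection{The Yes Case}
Let $S$ have measure $\delta$ and expansion at most $\eta$. Let $x$ be the indicator of the multisets that meet $S$. Its mean is $1-(1-\beta\delta)^R\in[1/2,15/16]$. Put $q=\Prob(x_{\omega'}\ne x_\omega\mid B,z)$. By the second moment of a binomial variable and Jensen's inequality,
\[
Q_2(x)\le\E q^2+r^{-1}\E q+r^{-2}.
\]
It therefore suffices to prove $\E q^2=O(\epsilon^2)$.

Call $i$ \emph{disturbed} if $B_i$ or $B_i'$ is fresh. Given $(B,z)$, this has probability at most $2\epsilon$, and it makes $B'_i$ uniform. Let $\mathcal F$ be the event that, for some undisturbed $i$, exactly one of $B_i,B'_i$ lies in $S$. Then $\Prob(\mathcal F)\le4R\eta\delta\le8\eta/\beta\le\epsilon^2$. Consider how $x$ can change outside $\mathcal F$.

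If $\omega$ meets $S$, fix $i$ with $z_i=1$ and $B_i\in S$. A change requires that $i$ be disturbed or that $z_i$ be resampled. If $\omega$ misses $S$, a change requires some $i$ with $z_i'=1$ and $B_i'\in S$. Either this $i$ is disturbed, or $B_i\in S$ and $z_i$ was resampled to one. Consequently
\[
q\le\Prob(\mathcal F\mid B,z)+3\epsilon+2\epsilon\delta\sum_i(z_i+\beta)+\epsilon\beta\,|\{i:B_i\in S\}| .
\]
The variables $\delta\sum_iz_i$ and $\beta|\{i:B_i\in S\}|$ have mean and variance at most $2$, and $\delta\beta R\le2$. Hence $\E q^2=O(\epsilon^2)$, and~\eqref{eq:second} gives $\lambda_2^{(2)}=O(r^{-2})$.

\subsection{The No Case}
Averaging the No condition over all sets of measure $\delta$ gives $\delta\le2\eta$. Also, for any integer $M$, sets $S,T\subseteq V_0$ of measure at most $M\delta$ satisfy
\begin{equation}\label{eq:mix}
\langle\one_T,H\one_S\rangle\le9M^2\eta\delta .
\end{equation}
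To see this, cut each set into at most $3M$ pieces of measure at most $\delta/2$. Any two pieces lie in a common set of measure $\delta$.

Fix a set $\mathcal A$ of multisets. Put $g_B(z)=\one_{\mathcal A}(\omega)$ and $\bar g_A=\E[g_B\mid A]$, and let $t_A$ be the mean of $\bar g_A$. Then $\E t_A=\mu(\mathcal A)$.

\smallskip\noindent\textbf{The means concentrate.} For fixed $z$, the function $A\mapsto\bar g_A(z)$ depends only on the coordinates with $z_i=1$. Its Efron--Stein component $G_{z,I}$ on $I\subseteq[R]$ thus vanishes unless $z=1$ on $I$. For $I\ne\emptyset$, Cauchy--Schwarz gives $\|\E_zG_{z,I}\|^2\le\beta\,\E_z\|G_{z,I}\|^2$. Summing over $I$ shows that $\mathrm{Var}(t_A)\le\beta$.

\smallskip\noindent\textbf{Influential coordinates are rare.} Fix $A_2,\dots,A_R$ and define
\[
\varphi(v)=\Prob\big(\Inf_1(g_B)\ge\tau/2\ \big|\ B_1=v,\ A_2,\dots,A_R\big).
\]
Averaging over uniform $v$ amounts to making $B_1$ fresh. Condition on the set $J\ni1$ of fresh coordinates of $B$. Since $\omega$ is unordered, all $i\in J$ are equally likely to have $\Inf_i(g_B)\ge\tau/2$, and at most $2D/\tau$ coordinates do so. As $|J|-1$ is binomial, $\E(1/|J|)\le1/(\epsilon R)\le\delta/\epsilon$. Therefore $\E\varphi\le2D\delta/(\tau\epsilon)$.

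If $\Inf_1(\bar g_A)\ge\tau$, convexity gives $(1-\epsilon)H\varphi(A_1)+\epsilon\,\E\varphi\ge\tau/2$. Because $\delta\le2\eta$ is small, $A_1$ then lies in $T=\{H\varphi\ge\tau/4\}$. Put $S=\{\varphi\ge\tau/8\}$. Both $S$ and $T$ have measure at most $M\delta$, where $M=\lceil16D/(\tau^2\epsilon)\rceil$, and $H\one_S\ge\tau/8$ on $T$. By~\eqref{eq:mix}, $T$ has measure at most $72M^2\eta\delta/\tau$. A union bound over the coordinates gives, for small $\eta$,
\[
\Prob\big(\max_i\Inf_i(\bar g_A)\ge\tau\big)\le\frac{144M^2\eta}{\tau\beta}\le\beta .
\]

\smallskip\noindent\textbf{The eigenvalue.} Apply~\eqref{eq:mis} to $\bar g_A$ for all other $A$, and write $t=\mu(\mathcal A)$. We obtain
\begin{equation}\label{eq:expand}
\Prob(\omega\in\mathcal A,\ \omega'\notin\mathcal A)\ge\frac{t(1-t)}m-3\beta\ge\frac t{4m}\qquad\text{whenever }\frac1r\le t\le\frac12 .
\end{equation}
Let $u\ge0$ have support of measure at most $1/2$. Let $\theta\ge0$ be minimal with $\mu(u>\theta)\le1/r$, and split $u=u'+u''$, where $u'=\min\{u,\theta\}$. Every nonempty set $\{u'>s\}$ with $s\ge0$ has measure in $[1/r,1/2]$. So Lemma~\ref{lem:star} and~\eqref{eq:expand} give
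\[
Q_2(u)\ge Q^\star(u')\ge\|u'\|_{2,\mu}^2/(16m^2).
\]
The support of $u''$ has measure at most $1/r$. Considering the event that exactly one of $v_0,\dots,v_r$ lies in it, we get
\[
Q_2(u)\ge Q_2(u'')\ge r^{-2}(r+1)(1-1/r)^r\,\|u''\|_{2,\mu}^2\ge\|u''\|_{2,\mu}^2/(4r).
\]
Together these give $Q_2(u)\ge(c/r)\|u\|_{2,\mu}^2$. Apply this to $x^+$ and $x^-$, where $x$ has median zero. By~\eqref{eq:second}, $\lambda_2^{(2)}\ge c/r$. The two cases thus differ by a factor $\Omega(\zeta)$. \qed

\end{document}
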